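\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{NASH EQUILIBRIA FOR MARKOV PROCESSES WITH AGE-DEPENDENT TRANSITION RATES:\\
EXISTENCE AND NONEXISTENCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study nonzero-sum games in which the transition rates and costs depend on the age of the current state and the players act between jumps. The action sets are finite, the data are bounded, and each state has finitely many successors. We prove that a stationary Nash equilibrium exists for the discounted cost if in each state only one player affects the total jump rate, and the data are almost everywhere differentiable in the age. All players may affect the costs and the destination of a jump. Under a uniform recurrence condition the same holds for the average cost. Neither hypothesis of the discounted theorem can be dropped. In particular, we give a three-player, three-state game, with data that change at a single age, which has no Nash equilibrium even in strategies depending on all past states and jump times.
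\end{abstract}

\section{Introduction}
We consider a jump process on a countable state space which is controlled by several players, each with a cost of his own. For a discounted game with finitely many states and actions, Fink \cite{fink} proved that there is a stationary Nash equilibrium. See \cite{guo} for continuous time Markov chains. A stationary strategy in these models keeps the same mixed action until the state changes. Ghosh and Saha \cite{gs} studied a model for a single controller in which the rates, the cost and the action all depend on the \emph{age}, that is, on the time since the last jump. We ask whether Fink's theorem survives in this model. Two examples, adapted from \cite{gs}, show the distinction on which the answer depends.

Consider a machine which receives shocks. An operator chooses a load $\mu$, which determines how often the shocks come. A contractor chooses a level of protection $e$, which affects the damage they do. At damage level $i$ and age $y$ the rates are
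\[
\lambda_{i,i+1}=\mu\,h(y)\,\pi(y,\mu,e),\qquad
\lambda_{i,i+2}=\mu\,h(y)\,\bigl(1-\pi(y,\mu,e)\bigr).
\]
Both players affect the next state, and their costs may interact in any way. But the total rate $\mu h(y)$ is in the hands of the operator alone.

Next consider a queue in which one player sets the arrival rate and another the service rate. Here two players act on the same holding time.

We call a player who affects the total jump rate in a state a \emph{clock controller} of that state. For finite action sets, bounded data and finitely many successors per state, we prove the following.
\begin{itemize}
\item[(i)] If each state has at most one clock controller and the data are almost everywhere differentiable in the age, then there is a stationary Nash equilibrium for every discount rate (Theorem \ref{disc}). Approximate differentiability is enough, and the number of players is arbitrary. The conclusion also holds for the average cost if some state is entered from all others, and is left, at rates bounded below (Theorem \ref{avg}).
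\item[(ii)] With two clock controllers in one state, a discounted three-player game may have no Nash equilibrium, stationary or not. Its data can be step functions with one jump, or $C^\infty$ functions (Theorem \ref{three}).
\item[(iii)] With one clock controller and data which are only continuous, a discounted two-player game may have no stationary equilibrium (Theorem \ref{two}).
\end{itemize}
Throughout, the players observe the states and the jump times, but not one another's actions.

We now relate this to earlier work. In \cite{gs} the control used during a sojourn is treated as one action of a semi-Markov decision process, and such actions form a weak$^*$ compact set. Relaxed controls play a similar part for piecewise deterministic processes \cite{davis,cd}. With several players this argument fails, because products of weakly convergent controls need not converge to the product of the limits. Oscillation produces correlation, much as in the example of Harris, Reny and Robson \cite{hrr}. The usual remedies are to assume that costs and transitions are additive in the actions \cite{hprv}, or to give the players a public signal \cite{nr,levy13}. We use neither. Levy \cite{levy21}, following \cite{lm}, constructed a game of fixed duration with no Markov equilibrium. It requires data which are almost nowhere approximately differentiable in time. Result (iii) uses the same device. Results (i) and (ii) show that in the present model such irregularity is the only obstruction when there is one clock controller, and is not needed when there are two.

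The proof of (i) reduces a sojourn to a scalar differential inclusion with nonconvex values. We construct a family of its solutions which is rich enough for a fixed point argument and whose derivatives are \emph{strongly} compact. Two ingredients are a weak continuity property of semialgebraic functions, in the spirit of compensated compactness \cite{tartar}, and a rule for switching between equilibria along curves so irregular that no solution can follow them. Discontinuous selections whose relaxed solutions are true solutions were used, for lower semicontinuous inclusions, by Bressan \cite{bressan}.

The paper is organised as follows. Section 2 describes the model. Section 3 treats a single sojourn and contains the main construction. Section 4 deals with the discounted cost, including the two counterexamples, and Section 5 with the average cost. Section 6 concludes.

\section{Mathematical Model and Preliminaries}
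Let $S$ be a finite or countable set. Player $k\in\{1,\dots,N\}$ has a finite action set $A^k$. Put $A=\prod_kA^k$ and $P=\prod_k\mathcal P(A^k)$. We are given Borel transition rates $\lambda_{ij}(y,a)\ge0$, $j\neq i$, and Borel running costs $c^k(i,y,a)$, where $y\in\R_+$ is the age and $a\in A$. Write $\Lambda_i=\sum_{j\ne i}\lambda_{ij}$. Functions of $a$ are extended multilinearly to $p\in P$. The following is assumed throughout.

\medskip\noindent\textbf{(A1)}\quad There are constants $M,C$ with $\Lambda_i\le M$ and $|c^k|\le C$. For each $i$, only finitely many $\lambda_{ij}$ are not identically zero.

\medskip
A history $h$ lists the states visited and the completed holding times. A strategy of player $k$ is a Borel map $(h,y)\mapsto\pi^k(h,y)\in\mathcal P(A^k)$. It is \emph{stationary} if it depends only on the current state and $y$. Under a profile $\pi$, the state $X_t$ jumps from $i$ to $j$ at rate $\lambda_{ij}(Y_t,p_t)$, where $p_t\in P$ is prescribed by $\pi$. The age $Y_t$ grows at unit speed and returns to $0$ at each jump. Starting from $(i,0)$, the discounted cost with rate $\alpha>0$ and the average cost are
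\[
\mathbb E^\pi_i\int_0^\infty e^{-\alpha t}c^k(X_t,Y_t,p_t)\,dt,\qquad
\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_i\int_0^Tc^k(X_t,Y_t,p_t)\,dt .
\]
A profile is a \emph{Nash equilibrium from $i$} if no player can lower his cost by using another strategy. A \emph{stationary Nash equilibrium} is a stationary profile which is a Nash equilibrium from every $i$.

Call a function on $\R_+$ \emph{regular} if almost all of $\R_+$ is covered by countably many measurable sets, on each of which it agrees with a $C^1$ function. It then has a derivative almost everywhere (a.e.), in the approximate sense. Two regular functions have the same derivative a.e.\ on the set where they agree. By Whitney's theorem \cite{whitney}, a measurable function is regular if and only if it is approximately differentiable a.e. In particular, monotone, Lipschitz and piecewise smooth functions are regular. Our existence theorems use two more assumptions.

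\medskip\noindent\textbf{(A2)}\quad For each $i$ there is a player $\kappa(i)$ such that $\Lambda_i(y,a)$ depends on $a$ only through $a^{\kappa(i)}$.

\medskip\noindent\textbf{(A3)}\quad The functions $\lambda_{ij}(\cdot,a)$ and $c^k(i,\cdot,a)$ are regular.

\medskip
Call a function \emph{erratic} if it agrees with no $C^1$ function on a set of positive measure. Continuous erratic functions exist \cite{jarnik}. We fix one, $\theta:\R_+\to[0,1]$.

Given $f=(f^k_j)$ and $v\in\R^N$, the \emph{local game} at $(i,y)$ is the finite game with costs
\[
\mathcal H^k(i,y,a;f,v)=c^k(i,y,a)+\sum_{j\ne i}\lambda_{ij}(y,a)(f^k_j-v^k).
\]
Fix a profile $\pi$ and a history $h$ ending with an entry into $i$. Let $v_h(y)\in\R^N$ be the discounted continuation costs given that the sojourn has reached age $y$, and put $W(h)=v_h(0)$. Write $(h,y,j)$ for $h$ followed by a jump to $j$ at age $y$. Conditioning on the next jump shows that $v_h$ is bounded and Lipschitz, and that a.e.
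\begin{equation}\label{cont}
v_h'(y)=\alpha v_h(y)-\mathcal H\bigl(i,y,\pi(h,y);W(h,y,\cdot),v_h(y)\bigr).
\end{equation}

\begin{lem}\label{nec}
Let $\pi$ be a discounted Nash equilibrium from some state. Then for almost every history $h$ under $\pi$, and a.e.\ $y$, the point $\pi(h,y)$ is a Nash equilibrium of the local game in \eqref{cont}.
\end{lem}
\begin{proof}
Let player $k$ deviate during the $n$th sojourn only, to the first pure action which minimises $\mathcal H^k$. Let $R(h,y)\ge0$ be the resulting decrease in $\mathcal H^k$ and $\tilde\Lambda$ the new total rate. The costs $W(h,y,j)$ do not change. By \eqref{cont}, the new continuation cost $\tilde v$ satisfies $(v^k_h-\tilde v)'=(\alpha+\tilde\Lambda)(v^k_h-\tilde v)-R$. His gain at $h$ is therefore
\[
\int_0^\infty \exp\Bigl\{-\int_0^y(\alpha+\tilde\Lambda)\Bigr\}R(h,y)\,dy .
\]
The expected gain cannot be positive, so $R=0$ almost everywhere.
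\end{proof}

We use the basic theory of semialgebraic sets freely: cell decomposition, selection and Hardt's triviality theorem \cite{vdd}. We also use the following theorem \cite{ls}. If a sequence of compact sets from a bounded semialgebraic family, each of dimension at most $e$, converges in the Hausdorff metric, then the limit is semialgebraic of dimension at most $e$.

\begin{lem}\label{tame}
Let $\psi:Y\times Z\to\R$ be bounded and semialgebraic, and let $z_n\in Z$. Along a subsequence the following hold.
\begin{itemize}
\item[(a)] The functions $\psi_n=\psi(\cdot,z_n)$ converge at every point of $Y$.
\item[(b)] If $x:\R_+\to Y$ is regular, then almost all of $\R_+$ is covered by countably many compact sets, on each of which the $\psi_n\circ x$ agree, for large $n$, with functions converging in $C^1_{\rm loc}(\R)$.
\end{itemize}
\end{lem}
\begin{proof}
It suffices to cover $Y$ by countably many Borel sets, on each of which the $\psi_n$ eventually agree with functions converging in $C^1_{\rm loc}$ on the ambient space. We use induction on $\dim Y$ and diagonal subsequences. Dimension zero is trivial. Each cell is mapped bijectively onto an open set by a coordinate projection, so we may assume that $Y$ is a closed cube.

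Consider the directions $e_a$ and $e_a+e_b$ formed from the coordinate vectors. There are compact nowhere dense sets $B_n\supset\partial Y$, from one semialgebraic family, outside which $\psi_n$ is $C^3$ and its third derivative along each of these directions has locally constant sign. We may assume $B_n\to B$. Then $B$ is semialgebraic and $\dim B<\dim Y$, so the induction hypothesis applies to $B$.

Take a closed ball in $Y\setminus B$. For large $n$, the second derivative of $\psi_n$ along any segment of the ball in one of the chosen directions is monotone. At each point it lies between the second difference quotients taken on the two sides. Hence the Hessians of the $\psi_n$ are uniformly bounded on a smaller ball. The Arzel\`a--Ascoli theorem and a cutoff function finish the proof.
\end{proof}

Taking $z_n$ constant shows that a bounded semialgebraic function of a regular function is regular.

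\section{The Game Between Two Jumps}
In this section we assume (A1)--(A3), fix a state, and drop it from the notation. Let $d(y)$ be the finite vector of all its rates and costs at age $y$. Under either cost criterion a sojourn is described by functions $\beta(x,a)$ and $r^k(x,f,a)$, polynomial in $(x,f)$ and evaluated at $x=d(y)$. The parameter $f$ ranges over a compact box $F\subset\R^D$. We assume that $\beta(d(y),a)$ depends on $a$ only through $a^\kappa$, and that $\beta\ge\beta_0>0$ on a compact semialgebraic set $X$ containing the range of $d$.

A \emph{solution with parameter $f$} is a bounded Lipschitz function $\varphi:\R_+\to\R^N$ together with a Borel function $p:\R_+\to P$ such that, for a.e.\ $y$,
\begin{equation}\label{one}
\begin{cases}
(\varphi^k)'=\beta(d,p)\,\varphi^k-r^k(d,f,p),\qquad k=1,\dots,N,\\
p\text{ is a Nash equilibrium for the costs }r^k(d,f,\cdot)-\beta(d,\cdot)\,\varphi^k .
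\end{cases}
\end{equation}
Our aim is Theorem \ref{key}, which says that $\varphi(0)$ can be chosen almost continuously in $f$.

By a change of unit we may assume $|r^k|<\beta_0/2$. For $k\ne\kappa$, the term $\beta\varphi^k$ does not affect the best replies of player $k$. So for $v\in I=[-1,1]$ let $E(x,f,v)$ be the set of Nash equilibria when player $\kappa$ has cost $r^\kappa-\beta v$ and each other player has cost $r^k$. Put
\[
Q(x,f,v)=\{\beta(x,p)v-r^\kappa(x,f,p):p\in E(x,f,v)\}.
\]
These sets are nonempty and lie in a fixed interval $[-H,H]$. Their elements have the sign of $v$ when $|v|\ge1/2$. The graph of $Q$ is closed and semialgebraic. The function $v=\varphi^\kappa$ has to satisfy
\begin{equation}\label{incl}
v'(y)\in Q(d(y),f,v(y))\quad\text{a.e.}
\end{equation}
We attach three objects to this inclusion, often omitting the arguments $x$, $y$ and $f$.

\medskip\noindent\emph{A sign.}
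For fixed $(x,f)$, the graph of $Q$ separates the bottom of the strip $I\times\R$ from the top. Indeed, let $(v(t),\gamma(t))$, $0\le t\le1$, be a path with $\gamma(0)<-H$ and $\gamma(1)>H$. Apply Kakutani's theorem to $(t,p)$, replacing $p$ by the best replies at $v(t)$, and $t$ by the projection on $[0,1]$ of $t+\beta v(t)-r^\kappa-\gamma(t)$. A fixed point has $0<t<1$, and so $\gamma(t)\in Q(v(t))$.

Let $s(v,\gamma)=1$ on the component of the complement of the graph which contains the bottom, and $s=-1$ elsewhere. By Hardt's theorem, $s$ is semialgebraic in $(x,f,v,\gamma)$. It is locally constant in $(v,\gamma)$ off the graph. Looking along vertical lines we get
\begin{equation}\label{side}
\text{for all }(v,\gamma)\text{ there is }\omega\in Q(v)\text{ with }s(v,\gamma)(\omega-\gamma)\ge0 .
\end{equation}

\noindent\emph{Thresholds.}
By cell decomposition, $Q$ is a union of finitely many intervals $[q_j^-,q_j^+]$, possibly repeated, whose endpoints are semialgebraic in $(x,f,v)$. There are also semialgebraic functions $-1=b_0\le\dots\le b_L=1$ of $(x,f)$ such that each $q_j^\pm$ is convex or concave in $v$ on each interval $(b_l,b_{l+1})$. We call the $b_l$ \emph{thresholds} and these intervals \emph{gaps}. Put $\rho(v)=\min_l|v-b_l|$.

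\medskip\noindent\emph{A reference velocity.}
For each $f$ the function $b_l(d(\cdot),f)$ is regular. Its derivative is a.e.\ equal to $\dot b_l(d(y),d'(y),f)$ for a semialgebraic function $\dot b_l$. To see this, decompose $F\times X$ into cells on which $b_l$ is $C^1$ and apply the chain rule in the fibres over $f$. Let $\nu(v)$ be the continuous function of $v$ which is affine on each gap and whose value at $b_l$ is $\dot b_l$ truncated to $[-H,H]$. Coinciding thresholds have equal derivatives for a.e.\ $y$; otherwise we use the least index.

Let $q_j(v)$ be the point of $[q_j^-(v),q_j^+(v)]$ nearest to $\nu(v)$, and put
\[
\Delta(v)=\operatorname{dist}(\nu(v),Q(v))=\min_j|q_j(v)-\nu(v)| .
\]
All these functions are semialgebraic in $(d(y),d'(y),f,v)$. By convexity or concavity, on the gaps
\begin{equation}\label{slope}
|\partial_vq_j|\le 2H/\rho,\qquad|\partial_v\nu|\le2H/\rho .
\end{equation}

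\begin{lem}\label{weak}
Let $v_n:[0,T]\to I$ be $H$-Lipschitz and converge uniformly to $v$.
\begin{itemize}
\item[(a)] If $t(x,z,v)$ is semialgebraic and takes finitely many values, then for any parameters $z_n$,
\[
t(d,z_n,v_n)\,(v_n'-v')\longrightarrow0\quad\text{weak}^*\text{ in }L^\infty[0,T].
\]
\item[(b)] Let $f_n\in F$, and let $\rho_n(y),\nu_n(y)$ be the values of $\rho,\nu$ at $(y,f_n,v_n(y))$. Along a subsequence $\rho_n$ converges a.e., and $\nu_n\to v'$ a.e.\ on $\{\lim\rho_n=0\}$.
\end{itemize}
\end{lem}
\begin{proof}
(a) It is enough to argue along subsequences. By cell decomposition, $t$ is a linear combination of terms $1_Y(x,z)$, $1_Y1_{\{v>b\}}$ and $1_Y1_{\{v<b\}}$, with $Y$ and $b(x,z)$ semialgebraic and $b$ bounded. We have $v_n'\to v'$ weak$^*$, and by Lemma \ref{tame} we may assume that $1_Y(d,z_n)$ converges pointwise. By symmetry it remains to treat $1_{\{v>b\}}$.

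Work on a compact set from Lemma \ref{tame}(b), where $b(d,z_n)$ agrees with functions $b_n\to b_\infty$ in $C^1$. Where $v\ne b_\infty$, the indicators converge pointwise and the claim follows. Moreover
\[
1_{\{v_n>b_n\}}(v_n'-b_n')=\bigl((v_n-b_n)^+\bigr)'\longrightarrow\bigl((v-b_\infty)^+\bigr)'\quad\text{weak}^* .
\]
Almost everywhere on $\{v=b_\infty\}$ this limit vanishes and $b_n'\to b_\infty'=v'$. This proves (a).

(b) Apply Lemma \ref{tame} to the thresholds. For a.e.\ $y$, each threshold which tends to $v(y)$ has derivative tending to $v'(y)\in[-H,H]$. The number $\nu_n(y)$ is a convex combination of the truncated derivatives of the thresholds adjacent to $v_n(y)$. If $\rho_n(y)\to0$, the weight of any threshold which does not tend to $v(y)$ tends to zero.
\end{proof}

Given $\eta>0$, call a number $\omega$ \emph{$\eta$-admissible} at $(y,f,v)$ if
\[
\begin{cases}
|\omega-\nu|\le3\eta&\text{in case }\Delta<\eta/4,\\
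s(v,\nu)(\omega-\nu)\ge-3\eta&\text{in case }\Delta\ge\eta/4 .
\end{cases}
\]
These numbers form an interval. In the second case the bound is one-sided. The next lemma shows that near the thresholds it gives a two-sided bound in the mean.

\begin{lem}\label{shell}
For all $\eta,T>0$ there is $\delta>0$ with the following property. Let $f\in F$ and $0<\delta'<\delta''\le\delta$. Let $v$ be an $H$-Lipschitz function from an interval $J\subset[0,T]$ into $I$, and put $B=\{y\in J:\delta'<\rho(v(y))\le\delta''\}$. If $v'(y)$ is $\eta$-admissible at $(y,f,v(y))$ a.e.\ on $B$, then
\[
\int_B|v'-\nu(v)|\,dy\le7\eta T .
\]
\end{lem}
\begin{proof}
Otherwise there are counterexamples $f_n,\delta_n',\delta''_n,v_n,J_n,B_n$ with $\delta_n''\to0$. Extend $v_n$ to $[0,T]$ by constants. We may assume that $v_n\to v$ uniformly, that the endpoints of $J_n$ converge, and that Lemma \ref{weak}(b) applies. Then $1_{B_n}(\nu_n-v')\to0$ a.e.

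Choose a measurable function $\gamma$ with finitely many values and $|\gamma-v'|\le\eta/8$. For a.e.\ $y$, and all large $n$ with $y\in B_n$, we have $|\nu_n-\gamma|<\eta/4$. If $\Delta\ge\eta/4$, the vertical segment from $\nu_n$ to $\gamma$ misses the graph, so $s(v_n,\nu_n)=s(v_n,\gamma)$. Thus in both cases of the definition, $s(v_n,\gamma)(v_n'-\nu_n)\ge-3\eta$, and hence
\[
|v_n'-\nu_n|\le s(v_n,\gamma)(v_n'-\nu_n)+6\eta .
\]
Integrate over $B_n$. On the right we may replace $\nu_n$ by $v'$ with an error tending to zero. On each level set of $\gamma$, apply Lemma \ref{weak}(a) to $t=s(v,\gamma)1_{\{\delta'<\rho\le\delta''\}}$ with $z=(f,\delta',\delta'')$. We get $\limsup\int_{B_n}|v_n'-\nu_n|\le6\eta T$, a contradiction.
\end{proof}

We now construct a selection of $Q$. Put $\delta_0=1$. For $m\ge1$ choose
\[
0<\delta_m\le\min\{\delta_{m-1}/2,\;2^{-m}/(64H)\}
\]
so that Lemma \ref{shell} holds with $\eta=2^{-m}$, $T=m$ and $\delta=\delta_m$. Put $\tau(v)=2^{-m}$ when $\delta_{m+1}<\rho(v)\le\delta_m$, $m\ge0$. For $v$ in a gap, let $j(v)$ be the least index $j$ such that
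\[
\begin{cases}
|q_j-\nu|=\Delta&\text{if }\Delta\le\tau,\\
s(v,\nu)(q_j-\nu)\ge0&\text{if }\Delta>\tau .
\end{cases}
\]
It exists by \eqref{side}. On the gap $(b_l,b_{l+1})$ use the coordinate
\[
u(v)=\frac1{b_{l+1}-v}-\frac1{v-b_l},
\]
which maps the gap onto $\R$ and satisfies $\partial_vu\ge\rho^{-2}$. Define
\begin{equation}\label{sel}
q(y,f,v)=q_{j(\bar v)}(v),\qquad\bar v=u^{-1}\bigl(\lfloor u(v)+\theta(y)\rfloor\bigr).
\end{equation}
Thus $q\in Q$, and inside a gap $q$ is continuous in $v$ except where $u(v)+\theta(y)$ is an integer.

Let $G(y,f,v)$ be the closed interval between the lower and upper limits of $q(y,f,\cdot)$ at $v$, taken through the gaps. A \emph{trajectory with parameter $f$} is a Lipschitz function from an interval into $[-3/4,3/4]$ such that $v'\in G(y,f,v)$ a.e.

\begin{lem}\label{traj}
\textup{(a)} Every trajectory with parameter $f$ satisfies \eqref{incl}.

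\noindent\textup{(b)} If trajectories $v_n$ on a compact interval $J$, with arbitrary parameters $f_n$, converge uniformly to $v$, then $v_n'\to v'$ in $L^1(J)$.
\end{lem}
\begin{proof}
We first claim that if $\delta_{m+1}<\rho(v)\le\delta_m$ with $m\ge1$, then every element of $G(v)$ is $\eta$-admissible for $\eta=2^{-m}$.

The endpoints of $G(v)$ have the form $q_{j(\bar v)}(v)$ with $|u(\bar v)-u(v)|\le1$. As a function of $u$, $1/\rho$ is $1$-Lipschitz. So between $v$ and $\bar v$ the function $\rho$ stays in $[\frac23\rho(v),2\rho(v)]$, which gives $\eta/2\le\tau(\bar v)\le2\eta$. By \eqref{slope}, each $q_j-\nu$ varies on this segment by at most $8H\rho(v)\le\eta/8$. If $\Delta(\bar v)\le\tau(\bar v)$, the endpoint is within $3\eta$ of $\nu(v)$ and is admissible. Otherwise $\Delta>\eta/4$ on the whole segment. Then $s(\cdot,\nu(\cdot))$ and the sign of each $q_j-\nu$ are constant there, and the endpoint is again admissible. This proves the claim.

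(a) Where $v(y)$ lies in a gap, $u(v(y))$ is a regular function of $y$. Since $\theta$ is erratic, $u(v(y))+\theta(y)$ is an integer only on a null set. So a.e.\ on this set $G=\{q\}$ and $v'\in Q$.

Where $v(y)$ is a threshold $b$, we have $v'=\nu(b)$ a.e. Suppose that $\nu(b)\notin Q(b)$. Near $b$ we then have $\Delta\ge\Delta_0>0$, and $s(\cdot,\nu(\cdot))$ is a constant $s_0$. Since $|q-\nu|\ge\Delta$, the claim shows that $s_0(q-\nu)\ge\Delta_0$ at all points of the gaps close enough to $b$. Hence $\nu(b)\notin G(b)$, a contradiction.

(b) It is enough to argue along a subsequence, and we take one as in Lemma \ref{weak}(b). By the claim, Lemma \ref{shell}, and the equality $v_n'=\nu_n$ a.e.\ on $\{\rho_n=0\}$, we have for all large $m$ and all $n$
\[
\int_{\{\rho_n\le\delta_m\}}|v_n'-\nu_n|\,dy\le7\sum_{e\ge m}e\,2^{-e}.
\]
It follows that $v_n'\to v'$ in $L^1$ on $\{\lim\rho_n=0\}$.

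Next use Lemma \ref{tame}(a) and a diagonal argument to make the following functions of $(d,d',f_n,v)$ converge pointwise: the $q_j$; and, for each gap and each point of it with integer coordinate $u$, the indicators of $\rho\le\delta_m$ and the index selected with each tolerance $2^{-m}$. These are countably many bounded semialgebraic functions, which we set to zero when the gap is empty.

Let $\lim\rho_n(y)>0$. Then $v_n(y)$ eventually lies in a gap with a fixed index, and $u(v_n(y))$ has a limit $u_\infty(y)$. By Lemma \ref{tame}(b) this limit is regular in $y$, so $u_\infty+\theta$ is a.e.\ not an integer. For such $y$ the integer in \eqref{sel}, and therefore the selected index $j$, is eventually constant. So $v_n'(y)=q_j(v_n(y))$, which converges by \eqref{slope} and the pointwise convergence of $q_j$. The limit is $v'$ because $v_n'\to v'$ weak$^*$.
\end{proof}

We next recover the costs of the other players. If $v:\R_+\to I$ is Lipschitz and satisfies \eqref{incl}, put
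\[
E_{f,v}(y)=\{p\in E(d(y),f,v(y)):\ \beta v(y)-r^\kappa=v'(y)\}.
\]
Let $\mathcal R$ be the space of measurable maps $y\mapsto\mu_y\in\mathcal P(P)$, with the compact weak$^*$ topology of relaxed controls \cite{davis,gs}. For $\mu\in\mathcal R$ define
\[
S_\mu(y)=\exp\Bigl\{-\int_0^y\!\!\int_P\beta\,d\mu_t\,dt\Bigr\},\qquad
w(f,\mu)=\int_0^\infty S_\mu(y)\int_Pr\,d\mu_y\,dy\in\R^N .
\]
The map $w$ is jointly continuous. Let $O(f,v)$ be the set of $w(f,\mu)$ for which $\mu_y$ is carried by $E_{f,v}(y)$ a.e. The last part of the next proof follows Lindenstrauss's proof of Lyapunov's theorem \cite{lind}; see \cite{fp} for related results on decision processes.

\begin{lem}\label{out}
The sets $O(f,v)$ are nonempty, convex and uniformly bounded. The graph of $O$ is closed when $v$ is given the $W^{1,1}_{\rm loc}$ topology. Every element of $O(f,v)$ equals $\varphi(0)$ for a solution with parameter $f$.
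\end{lem}
\begin{proof}
A semialgebraic selection shows that $O(f,v)$ is nonempty, and $S_\mu(y)\le e^{-\beta_0y}$ gives the bound. Let $R(x,f,v,v',p)\ge0$ be the sum of $|\beta v-r^\kappa-v'|$ and the gains of the players from best replies. The condition on $\mu$ reads $\int e^{-y}\int R\,d\mu_y\,dy=0$. Since $R$ is continuous, this passes to the limit when $f_n\to f$, $v_n\to v$ in $W^{1,1}_{\rm loc}$ and $\mu^n\to\mu$. So the graph is closed.

The families $n_y=S_\mu(y)\mu_y$ are exactly the measurable families of nonnegative measures on $E_{f,v}(y)$ with $n_y(P)=1-\int_0^y\int\beta\,dn_t\,dt$. They form a convex weak$^*$ compact set on which $w$ is affine and continuous. Hence $O(f,v)$ is convex, and the families with a given value of $w$ have an extreme point $n$.

Suppose that the corresponding $\mu_y$ is not a.e.\ a point mass. Then some coordinate of $p$ has positive variance under $\mu_y$ for $y$ in a bounded set $B$ of positive measure. Let $\xi(y,p)$ be this coordinate minus its mean. For bounded $g$ vanishing outside $B$, solve
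\[
\sigma'=-\sigma\int\beta\,d\mu_y-g\int\beta\xi\,d\mu_y,\qquad\sigma(0)=0,
\]
and put $\tilde n_y=(\sigma+g\xi)\mu_y$. The functions $\sigma/S_\mu$ and $g/S_\mu$ are bounded, so $n\pm t\tilde n$ are admissible families for small $t$. The map $g\mapsto\tilde n$ is linear and injective on the infinite dimensional space $L^\infty(B)$. Some $\tilde n\ne0$ therefore leaves $w$ unchanged, which contradicts extremality.

So $\mu_y$ is the point mass at some $p(y)$. Let $\varphi$ be the unique bounded solution of the linear equations in \eqref{one} for this $p$. Then $\varphi(0)=w$. By uniqueness $\varphi^\kappa=v$, so the second line of \eqref{one} holds too.
\end{proof}

\begin{thm}\label{key}
Under the assumptions of this section there is a compact set $\mathcal G\subset F\times\R^N$ such that:
\begin{itemize}
\item[(a)] if $(f,w)\in\mathcal G$, then $w=\varphi(0)$ for a solution with parameter $f$;
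\item[(b)] for each $\varepsilon>0$, the graph of some continuous map $\Phi:F\to\R^N$ lies within distance $\varepsilon$ of $\mathcal G$.
\end{itemize}
\end{thm}
\begin{proof}
Consider the continuous functions on $\R_+$ obtained by joining at most $D+1$ trajectories, with any parameters. They form a relatively compact subset of $W^{1,1}_{\rm loc}$. Indeed, along a subsequence they converge locally uniformly and the junction times converge in $[0,\infty]$; Lemma \ref{traj}(b) applies between the limiting times. Let $\mathcal K$ be the closure of this set, and let $\mathcal S$ be the set of $(f,v)\in F\times\mathcal K$ satisfying \eqref{incl}. Then $\mathcal S$ is compact, so its topology is also the one induced by $F\times C(\R_+)$.

We claim that there are continuous maps $V:F\to C(\R_+)$ whose graphs lie arbitrarily close to $\mathcal S$. Since $q$ is not continuous in $f$, we interpolate in time, as in \cite{ac}. Triangulate $F$ with mesh $\zeta$, vertices $f_1,f_2,\dots$ and barycentric coordinates $\chi_1,\chi_2,\dots$. Put $\hat f(y)=f_e$ when
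\[
\sum_{l<e}\chi_l(f)\le1-\exp(-y)<\sum_{l\le e}\chi_l(f).
\]
Thus $\hat f$ is a step function with at most $D+1$ values, all within $\zeta$ of $f$. For $0<\epsilon<1/4$, let $V(f)$ vanish on $[1/\epsilon,\infty)$ and solve
\[
v'=\frac1{2\epsilon}\int_{v-\epsilon}^{v+\epsilon}q(y,\hat f(y),z)\,dz
\]
backwards on $[0,1/\epsilon]$. The right side is Lipschitz in $v$ and has the sign of $v$ near $\pm3/4$. So the solution is unique and stays in $[-3/4,3/4]$. By Gronwall's inequality it is continuous in $f$.

Let $\epsilon\to0$ with $\zeta$ fixed, and let $(f,v)$ be a limit of points of the graphs. By Fatou's lemma, $v'\in G(y,\hat f(y),v)$ a.e. Hence $v\in\mathcal K$ and, by Lemma \ref{traj}(a), $v'\in Q(d,\hat f,v)$ a.e. As $\zeta\to0$, all limits of such pairs lie in $\mathcal S$, because $\mathcal K$ is compact in $W^{1,1}_{\rm loc}$ and $Q$ has a closed graph. All the functions involved are bounded and $H$-Lipschitz, so the claim follows by compactness.

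Put $\mathcal G=\{(f,w):(f,v)\in\mathcal S,\ w\in O(f,v)\}$. By Lemma \ref{out} it is compact and satisfies (a). An upper semicontinuous map with nonempty convex values on a metric space admits continuous maps whose graphs lie arbitrarily close to its graph \cite[Section 1.12]{aubin}. Take such a map for $O$ on $\mathcal S$, and extend it by Tietze's theorem to a continuous map $\tilde O$ on $F\times C(\R_+)$. If the graph of $V$ is close enough to $\mathcal S$, then $\Phi(f)=\tilde O(f,V(f))$ satisfies (b).
\end{proof}

\section{Infinite Horizon Discounted Case}
The coupled HJB equations for the discounted cost are
\begin{equation}\label{hjb}
\alpha\varphi^k(i,y)=\frac{\partial\varphi^k}{\partial y}(i,y)+\min_{a^k\in A^k}
\mathcal H^k\bigl(i,y,(a^k,p^{-k}(i,y));\varphi(\cdot,0),\varphi(i,y)\bigr),
\end{equation}
where $p^k(i,y)$ is required to attain the minimum. They are nonlocal because of the terms $\varphi(j,0)$.

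\begin{thm}\label{disc}
Assume \textup{(A1)--(A3)} and let $\alpha>0$. There are a stationary profile $p$ and a bounded function $\varphi$, Lipschitz in $y$, which satisfy \eqref{hjb} for all $i,k$ and a.e.\ $y$. The profile $p$ is a stationary Nash equilibrium with costs $\varphi(i,0)$.
\end{thm}
\begin{proof}
Let $f$ range over $[-C/\alpha,C/\alpha]^{S\times\{1,\dots,N\}}$ with the product topology. In state $i$ take
\[
\beta=\alpha+\Lambda_i,\qquad r^k=c^k+\sum_{j\neq i}\lambda_{ij}f_j^k .
\]
Only finitely many coordinates of $f$ occur. So Theorem \ref{key} gives a set $\mathcal G_i$ and continuous maps $\Phi_i^n$ for $\varepsilon=1/n$. By the Schauder--Tychonoff theorem there is $f^n$ such that, for all $i$, $f^n_i$ is the projection of $\Phi_i^n(f^n)$ on $[-C/\alpha,C/\alpha]^N$.

Along a subsequence $f^n\to f$ and $\Phi^n_i(f^n)\to w_i$ for every $i$. Then $w_i=\varphi(i,0)$ for a solution $(\varphi(i,\cdot),p(i,\cdot))$ of \eqref{one} with parameter $f$. Since $|r^k|\le\beta C/\alpha$, we have $|\varphi^k|\le C/\alpha$. The projection therefore has no effect, and $f_i=\varphi(i,0)$. Now \eqref{one} is \eqref{hjb}.

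The function $\varphi$ is bounded and uniformly Lipschitz in $y$, and the age spends no time in a null set. So Dynkin's formula applies to $e^{-\alpha t}\varphi^k(X_t,Y_t)$. By \eqref{hjb}, every strategy of player $k$ against $p^{-k}$ costs at least $\varphi^k(i,0)$, with equality for $p^k$.
\end{proof}

\begin{rem}
For $N=1$, \eqref{hjb} is the equation solved in \cite{gs} for $\alpha>2M$. In that case the map $f\mapsto\varphi(\cdot,0)$ is a contraction for every $\alpha>0$, and Section 3 is not needed.
\end{rem}

We now show that neither (A2) nor (A3) can be omitted. In both examples $S=\{0,1,2\}$, the state $0$ is absorbing and has no cost, and $A^k=\{-1,1\}$. A mixed action is identified with its mean $p^k\in[-1,1]$. Superscripts on $a,p,c,v,f,W$ denote players.

\begin{ex}\label{ex3}\upshape
Let $N=3$. Let $\chi,\psi:\R_+\to[0,1]$ be Borel functions such that $\chi>0$ exactly on $[0,2)$ and $\psi>0$ exactly on $(2,\infty)$. In state $1$ put
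\begin{gather*}
\lambda_{10}=5+a^1+a^2,\qquad\lambda_{12}=\psi(y),\\
c^1=\chi(y)a^2,\qquad c^2=-\chi(y)a^1,\qquad c^3=\chi(y)(1-a^1a^3).
\end{gather*}
In state $2$ put
\begin{gather*}
\lambda_{20}=5+a^3,\qquad\lambda_{21}=\psi(y),\\
c^1=a^2,\qquad c^2=-a^2a^3,\qquad c^3=a^2a^3+a^2 .
\end{gather*}
We may take $\chi,\psi$ to be indicator functions, or to be $C^\infty$. Then (A1) and (A3) hold, and (A2) fails only in state $1$, which has two clock controllers.
\end{ex}

\begin{thm}\label{three}
For every $\alpha>0$, the game of Example \ref{ex3} has no discounted Nash equilibrium from state $1$.
\end{thm}
\begin{proof}
Suppose that there is one. An unabsorbed history is a sequence of holding times in $(2,\infty)$. For each length, the law of such histories is equivalent to Lebesgue measure. Write $hy$ for $h$ followed by a jump at age $y$ to the other nonabsorbing state. All statements below hold for almost every history, and we use Lemma \ref{nec} with $v=v_h$. Put $\beta=\alpha+\Lambda_i$. Since $|c^k|\le2$ and absorption has rate at least $3$, we have $|v^k|\le2/3$.

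\emph{State $2$.} Player 2 minimises $-p^2p^3$, and player 3 minimises $p^3(p^2-v^3)$. Since $|v^3|<1$, this forces $p^3=0$ and $p^2=v^3$. The running costs are thus $(v^3,0,v^3)$. Put $K(y)=\psi(y)\exp\{-\int_0^y(\alpha+5+\psi)\}$. Solving \eqref{cont} gives
\begin{equation}\label{read}
\begin{aligned}
W^3(h)&=\int_2^\infty K(y)e^yW^3(hy)\,dy,\qquad W^2(h)=\int_2^\infty K(y)W^2(hy)\,dy,\\
W^1(h)&=\int_2^\infty K(y)\bigl[W^1(hy)+(e^y-1)W^3(hy)\bigr]dy .
\end{aligned}
\end{equation}
Here $\int_2^\infty Ke^y\,dy\le1/2$.

\emph{State $1$.} There is no running cost after age $2$. Hence
\begin{equation}\label{tail}
v(2)=\int_2^\infty K_h(y)W(hy)\,dy,\qquad K_h>0,\quad\int_2^\infty K_h\le\tfrac12,
\end{equation}
with the same kernel for all players. On $[0,2]$ we have $p^kv^k=|v^k|$ for $k=1,2$, and
\[
(v^1)'=\beta v^1-\chi p^2,\qquad(v^2)'=\beta v^2+\chi p^1 .
\]
So $z=|v^1|+|v^2|$ satisfies $z'=p^1(v^1)'+p^2(v^2)'=\beta z$ a.e. The running cost of player 3 is $\chi(1-|p^1|)$.

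If $z(2)=0$, then $z=0$ on $[0,2]$, and so $p^1=0$ a.e.\ there. If $z(2)>0$, then $z>0$ on $[0,2]$. At almost every zero of $v^1$ we would have $p^2=0$, hence $v^2=0$, which is impossible. So in this case $|p^1|=1$ a.e. With $\gamma_h=\exp\{-\int_0^2\beta\}\in(0,1)$ we obtain
\begin{equation}\label{head}
z(0)=\gamma_hz(2),\qquad v^3(0)=\gamma_hv^3(2)+I_h,
\end{equation}
where $I_h>0$ if $z(2)=0$, and $I_h=0$ otherwise.

\emph{The contradiction.} By \eqref{read}--\eqref{head}, the essential supremum over histories of $(W^3)^-$ is at most half of itself. So $W^3\ge0$. The same argument then applies to $(|W^1|+|W^2|-W^3)^+$, and gives
\[
|W^1|+|W^2|\le W^3 .
\]
In state $2$ it follows from \eqref{read} that
\[
W^1(h)\ge\int_2^\infty K(y)(e^y-2)W^3(hy)\,dy\ge\tfrac12W^3(h).
\]
In state $1$, \eqref{tail} now gives $\frac12v^3(2)\le z(2)\le v^3(2)$. Thus $I_h>0$ exactly when $v^3(2)=0$.

By \eqref{head}, $W^3>0$ in state $1$. By \eqref{read}, $W^3>0$ in state $2$. By \eqref{tail}, $v^3(2)>0$ in state $1$, and so $I_h=0$. But then the essential supremum of $W^3$ is at most half of itself. Hence $W^3=0$, a contradiction.
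\end{proof}

\begin{ex}\label{ex2}\upshape
Let $N=2$ and $\alpha=1$, and let $\theta:\R_+\to[0,1]$ be continuous and erratic. In state $1$ put
\[
\lambda_{12}=\theta(y)(2+a^1),\quad\lambda_{10}=(1-\theta(y))(2+a^1),\quad c^1=-a^2,\quad c^2=1-a^1a^2 .
\]
In state $2$ put
\[
\lambda_{21}=\frac{1+a^2}2,\qquad\lambda_{20}=\frac{1-a^2}2,\qquad c^1=c^2=\frac{1-a^2}{12}.
\]
The data are continuous, and (A1) and (A2) hold with $\kappa\equiv1$.
\end{ex}

\begin{thm}\label{two}
The game of Example \ref{ex2} has no stationary Nash equilibrium.
\end{thm}
\begin{proof}
Suppose that there is one, with cost vectors $W$ from state $1$ and $f$ from state $2$. Apply Lemma \ref{nec}. In state $2$, player 2 plays $-1$ if $W^2>1/6$ and $+1$ if $W^2<1/6$. Also $f^2=\frac12\min\{W^2,1/6\}\in[0,1/12]$.

In state $1$, $p^1$ is the sign of $v^1-\theta f^1$ when this is nonzero, and $p^2$ is the sign of $p^1$ when $p^1\neq0$. Player 2 has running cost $1-|p^1|$, and
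\[
(v^1)'=p^2+v^1+(2+p^1)(v^1-\theta f^1).
\]
Where $|v^1|>|f^1|$, the function $|v^1|$ grows at rate at least $1$. Since it is bounded, $|v^1|\le|f^1|$ everywhere.

If $f^1=0$, then $v^1\equiv0$, so $p^2=0$ and $p^1=0$ a.e. Hence $W^2\ge1/3$. Player 2 then plays $-1$ in state $2$, which gives $f^1=1/12$, a contradiction.

If $f^1\ne0$, then $v^1\ne\theta f^1$ a.e., because $\theta$ is erratic. So $|p^1|=1$ a.e., and $W^2\le f^2<1/6$. Player 2 then plays $+1$ in state $2$, which gives $|f^1|=|W^1|/2\le|f^1|/2$, again a contradiction.
\end{proof}

\section{Infinite Horizon Average Cost}
For the average cost we add a recurrence condition of the type used in \cite{gs}.

\medskip\noindent\textbf{(A4)}\quad There are a state $0$ and a number $\underline\lambda>0$ such that $\Lambda_0\ge\underline\lambda$, and $\lambda_{i0}\ge\underline\lambda$ for all $i\ne0$, at all ages and actions.

\medskip\noindent The coupled HJB equations are now
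\begin{equation}\label{ahjb}
g^k=\frac{\partial\varphi^k}{\partial y}(i,y)+\min_{a^k\in A^k}
\mathcal H^k\bigl(i,y,(a^k,p^{-k}(i,y));\varphi(\cdot,0),\varphi(i,y)\bigr),
\end{equation}
where $g\in\R^N$ and $p^k(i,y)$ attains the minimum.

\begin{thm}\label{avg}
Under \textup{(A1)--(A4)} there are $g$, a stationary profile $p$ and a bounded function $\varphi$, Lipschitz in $y$, which satisfy \eqref{ahjb} for all $i,k$ and a.e.\ $y$. The profile $p$ is a stationary Nash equilibrium for the average cost, with costs $g$.
\end{thm}
\begin{proof}
Put $B=2C/\underline\lambda$. As parameters take $g\in[-C,C]^N$ and $f_j\in[-B,B]^N$, $j\ne0$. In state $i$ apply Theorem \ref{key} with
\[
\beta=\Lambda_i,\qquad r^k=c^k-g^k+\sum_{j\ne0,i}\lambda_{ij}f_j^k .
\]
Consider the map which sends $f_i$ to $\Phi^n_i(g,f)$ for $i\ne0$ and $g$ to $g+\Phi_0^n(g,f)$, followed by projection on the parameter set. Take fixed points and pass to the limit as in Theorem \ref{disc}. We obtain $(g,f)$ and solutions of \eqref{one} in all states. For $i\ne0$,
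\[
|r^k|\le2C+(\Lambda_i-\underline\lambda)B=\Lambda_iB .
\]
So $|\varphi^k(i,\cdot)|\le B$ and $f_i=\varphi(i,0)$.

It remains to show that $\varphi(0,0)=0$. If $\varphi^k(0,0)>0$, the fixed point equation forces $g^k=C$, so that $c^k-g^k\le0$. Let $b=\sup_j(f_j^k)^+$. For $i\ne0$ we have $r^k\le\Lambda_i(1-\underline\lambda/M)b$. Hence $b\le(1-\underline\lambda/M)b$, and $b=0$. Then $r^k\le0$ in state $0$, so $\varphi^k(0,0)\le0$, a contradiction. The case $\varphi^k(0,0)<0$ is symmetric.

Thus \eqref{one} becomes \eqref{ahjb}. Apply Dynkin's formula to the bounded function $\varphi^k(X_t,Y_t)$ and divide by $T$. Every strategy of player $k$ against $p^{-k}$ has average cost at least $g^k$, with equality for $p^k$.
\end{proof}

\section{Conclusions}
When players can act between jumps, the existence of an equilibrium depends on who controls the holding times. Under (A1), one clock controller in each state and almost everywhere differentiable data give a stationary equilibrium for every discount rate, and under (A4) also for the average cost. Continuity of the data, which suffices for the control problem in \cite{gs}, does not suffice for a game. With three or more players, allowing a second clock controller in a single state can destroy all discounted equilibria, however smooth the data are.

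One case is not settled here: exactly two players, with regular data, who both affect the same holding time. Example \ref{ex3} uses a third player to detect the oscillation of the other two, while Section 3 uses the fact that \eqref{incl} is scalar. We have also not treated infinite action sets, or games in which the actions are observed.

\begin{thebibliography}{99}
\bibitem{ac} H. A. Antosiewicz and A. Cellina, Continuous selections and differential relations, \emph{J. Differential Equations} 19 (1975), 386--398.
\bibitem{aubin} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{bressan} A. Bressan, Directionally continuous selections and differential inclusions, \emph{Funkcial. Ekvac.} 31 (1988), 459--470.
\bibitem{cd} O. L. V. Costa and F. Dufour, Average continuous control of piecewise deterministic Markov processes, \emph{SIAM J. Control Optim.} 48 (2010), 4262--4291.
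\bibitem{davis} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman and Hall, 1993.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{fp} E. A. Feinberg and A. Piunovskiy, Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria, \emph{SIAM J. Control Optim.} 57 (2019), 163--191.
\bibitem{fink} A. M. Fink, Equilibrium in a stochastic $n$-person game, \emph{J. Sci. Hiroshima Univ. Ser. A-I} 28 (1964), 89--93.
\bibitem{gs} M. K. Ghosh and S. Saha, Optimal control of Markov processes with age-dependent transition rates, arXiv:1409.4028.
\bibitem{guo} X. Guo and O. Hern\'andez-Lerma, Nonzero-sum games for continuous-time Markov chains with unbounded discounted payoffs, \emph{J. Appl. Probab.} 42 (2005), 303--320.
\bibitem{hrr} C. Harris, P. Reny and A. Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, \emph{Econometrica} 63 (1995), 507--544.
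\bibitem{hprv} C. J. Himmelberg, T. Parthasarathy, T. E. S. Raghavan and F. S. Van Vleck, Existence of $p$-equilibrium and optimal stationary strategies in stochastic games, \emph{Proc. Amer. Math. Soc.} 60 (1976), 245--251.
\bibitem{jarnik} V. Jarn\'{\i}k, Sur les nombres d\'eriv\'es approximatifs, \emph{Fund. Math.} 22 (1934), 4--16.
\bibitem{levy13} Y. Levy, Continuous-time stochastic games of fixed duration, \emph{Dyn. Games Appl.} 3 (2013), 279--312.
\bibitem{levy21} Y. J. Levy, An update on continuous-time stochastic games of fixed duration, \emph{Dyn. Games Appl.} 11 (2021), 418--432.
\bibitem{lm} Y. J. Levy and A. McLennan, Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples'', \emph{Econometrica} 83 (2015), 1237--1252.
\bibitem{lind} J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J. Math. Mech.} 15 (1966), 971--972.
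\bibitem{ls} J.-M. Lion and P. Speissegger, A geometric proof of the definability of Hausdorff limits, \emph{Selecta Math. (N.S.)} 10 (2004), 377--390.
\bibitem{nr} A. S. Nowak and T. E. S. Raghavan, Existence of stationary correlated equilibria with symmetric information for discounted stochastic games, \emph{Math. Oper. Res.} 17 (1992), 519--526.
\bibitem{tartar} L. Tartar, Compensated compactness and applications to partial differential equations, in \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}, Pitman, 1979, 136--212.
\bibitem{whitney} H. Whitney, On totally differentiable and smooth functions, \emph{Pacific J. Math.} 1 (1951), 143--159.
\end{thebibliography}

\end{document}
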